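# The Optimal Rate of Preference Recovery from Inconsistent Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ugarte (2023) shows that a Lipschitzian preference can be consistently estimated from inconsistent choices if revealed preferences are more often right than wrong. We find the best exponent of convergence under this assumption when budgets are linear and the data are regular. Regularity means that, around the region of interest, choices have a density bounded above and below, and the unknown law of prices given the choice is nondegenerate, infinitely smooth in prices, and Lipschitz in the bundle. The minimax error from $N$ observations is then $N^{-1/3+o(1)}$ for every number $K\ge2$ of goods. The lower bound comes from an explicit pair of consumers. The upper bound holds because the assumptions force indifference surfaces to be smooth. In contrast, in an example that satisfies the same assumptions, the Minimum Mistakes estimator has error at least of order $N^{-1/K}$, which is polynomially suboptimal for $K\ge4$.

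# 1 Introduction

A consumer who makes mistakes will eventually violate the Generalized Axiom of Revealed Preference, but her choices may still identify her preference. Ugarte (2023) gives a sufficient condition, which we call *reliability*: between any two open sets of bundles that the consumer ranks strictly, correct revealed preferences are more likely than incorrect ones. Under reliability, the Lipschitzian preference that contradicts the fewest revealed preferences converges to the true one. This is the basis of the Minimum Mistakes (MM) estimator. The result gives no rate of convergence. This paper asks how fast any estimator can converge.

One might expect a curse of dimensionality. The candidate utilities are Lipschitz functions of $K$ variables, and in regression such functions are estimated at rate $N^{-1/(K+2)}$, up to logarithms (Stone, 1982). We show that with linear budgets the exponent does not depend on $K$. We add to reliability a regularity condition on the data, whose main part is that the law of prices given the chosen bundle is smooth in prices. We measure error by the largest utility error on a fixed cube of bundles.

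First, no estimator has worst-case error of smaller order than $N^{-1/3}$ (Theorem 1). The difficulty lies in the construction. With linear budgets, reliability imposes an exact equation on every pair of indifferent bundles, so a preference cannot be perturbed freely.

Second, these same equations make recovery fast. If the law of prices has $2k$ bounded derivatives, every indifference surface has $k$ bounded derivatives in the region of interest (Theorem 2). We use this fact to build an estimator whose exponent tends to $1/3$ as $k$ grows (Theorem 3). The gain is due to reliability, and not to regularity alone. If reliability is weakened to its local version, no estimator beats $N^{-2/(K+2)}$ (Proposition 1).

Third, the MM estimator does suffer from the curse of dimensionality. For one of our consumers, every preference that minimizes the number of mistakes has error at least of order $N^{-1/K}$, with probability tending to one (Theorem 4). Thus, with four or more goods and regular data, the consistency theorem can be sharpened to the optimal exponent only by changing the estimator.

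### 1.1 Related Literature

Recovery from exactly rational demand goes back to Mas-Colell (1977, 1978); see also Kübler et al. (2021). For choices with errors, Apesteguia and Ballester (2015) study finitely many alternatives. Chambers et al. (2021, 2023) study binary choices and give sample-size bounds in terms of Vapnik–Chervonenkis dimension, which is infinite for our class of preferences. The closest paper is Ugarte (2023), whose model, behavioral assumption, and estimator we study. We know of no earlier rate or lower bound for that model.

In our setting prices are noisy measurements of the slope of an indifference surface. Hall and Yatchew (2007) show that data on derivatives reduce the effective dimension of a regression. Their largest reductions use mixed derivatives of high order, whereas we observe only slopes. Koltchinskii et al. (2007) estimate integral curves of a noisy vector field, which resembles the path-following step of our estimator.

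Several of our tools are classical. The examples use the exactness of the trapezoid rule for quadratics, known in index number theory as the quadratic identity (Diewert, 1976). The equation behind Theorem 2 is of mean value type (see Aczél, 1985), except that here the mean is unknown and varies from point to point. The passage from local polynomial approximation to smoothness follows Campanato (1964). Theorem 1 uses Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Birgé and Massart (1993) showed in other models that minimizing an empirical loss over a large class can be suboptimal.

Section 2 presents the model and Section 3 the lower bound. Section 4 develops the estimator, Section 5 studies the MM estimator, and Section 6 concludes. Proofs are in the appendices.

# 2 Setup

### 2.1 Choice Environment

There are $K\ge2$ goods. The data are $N$ independent draws $(p^i,x^i)$ from a distribution $\mu$, where $p^i\in\mathbb R^K_{++}$, $x^i\in\mathbb R^K_+$, and $p^i\cdot x^i=1$. We write $x^i\succ^D x^j$ if $p^i\cdot x^j<1$, and $x^i\succsim^D x^j$ if $p^i\cdot x^j\le1$.

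Let $Z$ be the subspace orthogonal to $\mathbf 1$. It has dimension $d=K-1$, and we fix an orthonormal basis $e_1,\dots,e_d$ of it. Each bundle can be written uniquely as $x=z+t\mathbf 1$ with $z\in Z$, and we write $x=(z,t)$. The *slope* of a budget is
$$\pi=\frac{\mathbf 1}{K}-\frac{p}{p\cdot\mathbf 1}\in Z .$$
If $x=(z,t)$ is chosen from a budget with slope $\pi$, then $y=(z',t')$ satisfies
$$x\succ^D y\iff t'-t<\pi\cdot(z'-z),$$
and similarly for $\succsim^D$ with a weak inequality. Every slope has $|\pi|\le1$. Conversely, any $x\ne0$ and any $\pi\in Z$ with $|\pi|<1/K$ determine a unique observation $(p,x)$. We therefore describe observations as pairs $(x,\pi)$.

### 2.2 Preferences

We identify a continuous, strictly monotone preference with the utility $u$ defined by $x\sim u(x)\mathbf 1$. Let $\mathcal C$ be the set of all such utilities. Fix $0<a<1/K<b$. Let $\mathcal P$ be the set of $u\in\mathcal C$ such that adding $s>0$ units of any one good raises $u$ by an amount in $[as,bs]$. This set is uniformly Lipschitzian (Ugarte, 2023, Theorem 5), so it satisfies Assumption 3 of that paper.

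We use three nested cubes, whose endpoints are only a normalization:
$$X=[2,3]^K\subset X'=[3/2,7/2]^K\subset X^+=[1,4]^K .$$
The error of an estimate $\hat u$ is $\|\hat u-u\|=\sup_{x\in X}|\hat u(x)-u(x)|$.

### 2.3 Data Generating Process

A *consumer* is a pair $(u,\mu)$ with $u\in\mathcal P$. Our behavioral assumption is Assumption 4 of Ugarte (2023).

**Assumption 1** (Reliability). Let $U,V\subset\mathbb R^K_+$ be nonempty and open, with $u(x)>u(y)$ for all $x\in U$ and $y\in V$. For two independent observations with choices $x$ and $y$,
$$\Pr(x\in U,\ y\in V,\ x\succ^D y)>\Pr(x\in U,\ y\in V,\ y\succsim^D x).$$

Reliability is qualitative. For instance, it allows $X$ to have arbitrarily small probability, so a uniform rate needs a further condition. For a unit vector $\omega\in Z$, define
$$A_\omega(x,\theta)=\Pr(\pi\cdot\omega\le\theta\mid x)-\tfrac12 .$$

**Assumption 2** (Regularity of order $n$). On $X^+$, choices have a density with values in $[\lambda,\Lambda]$, where $\lambda>0$. Moreover, for all $x,x'\in X^+$, unit vectors $\omega\in Z$, and $\theta\in\mathbb R$:

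1. $|A_\omega(x,\theta)-A_\omega(x',\theta)|\le\Lambda|x-x'|$;
2. $A_\omega(x,\cdot)$ is $C^n$, and its derivatives of orders $1,\dots,n$ are bounded by $\Lambda$;
3. $\partial_\theta A_\omega(x,\theta)\ge\lambda$ whenever $|A_\omega(x,\theta)|\le1/4$.

For example, suppose the budget slope equals the slope of the indifference surface plus an independent smooth error, as in Section 3. Then conditions 1–3 hold for suitable constants whenever the slope of the indifference surface is Lipschitz in $x$. They do not require a smooth utility.

Let $\mathcal M_n(\lambda,\Lambda)$ be the set of consumers who satisfy both assumptions. The minimax risk over a set $\mathcal M$ of consumers is
$$R_N(\mathcal M)=\inf_{\hat u}\ \sup_{(u,\mu)\in\mathcal M}\mathbb E\,\|\hat u-u\|,$$
where the infimum is over all estimators based on $N$ observations.

One identity is used throughout. Take $x=(z,t)$ and $y=(z',t')$ with $z\neq z'$. Let $\omega=(z'-z)/|z'-z|$, and let $\theta=(t'-t)/|z'-z|$ be the slope of the chord. Then
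$$\Pr(x\succ^D y\mid x,y)-\Pr(y\succsim^D x\mid x,y)=-A_\omega(x,\theta)-A_\omega(y,\theta).\tag{1}$$

# 3 Lower Bound

**Theorem 1.** *There are constants $c,\lambda_0>0$ and $\Lambda_0(n)$, $n\ge1$, with the following property. For every $N$ there are two consumers, both in $\mathcal M_n(\lambda,\Lambda)$ for all $n$, all $\lambda\le\lambda_0$, and all $\Lambda\ge\Lambda_0(n)$, such that every estimator satisfies*
$$\Pr\big(\|\hat u-u\|\ge cN^{-1/3}\big)\ge\tfrac14$$
*for at least one of the two. The constants $c$ and $\lambda_0$ depend only on $K,a,b$.*

The proof is in Appendix A. Both consumers have convex preferences with indifference surfaces
$$t=f_u(z)=u+\frac{\eta|z|^2}{2u}+\beta(u)\,z\cdot e_1,\tag{2}$$
where $\eta>0$ is small and $\beta$ is a function of the utility level. Budget slopes equal the slopes of these surfaces plus a symmetric error. Along a paraboloid, the slope of a chord is the average of the slopes at its endpoints. Hence (1) vanishes at indifferent pairs, whatever $\beta$ is.

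The first consumer has $\beta=0$. For the second, $\beta$ tilts the surfaces by order $\varepsilon$ within a band of utility levels of width of order $\varepsilon$. About $N\varepsilon$ observations fall in the band, and each carries information of order $\varepsilon^2$. The consumers cannot be told apart when $N\varepsilon^3$ is small.

From now on, $\lambda_0$ and $\Lambda_0(n)$ are the constants of Theorem 1. We take them to be valid also for the examples in Appendices D and E.

# 4 Preference Estimator

### 4.1 Smoothness of Indifference Surfaces

**Theorem 2.** *Let $k\ge2$ and $(u,\mu)\in\mathcal M_{2k}(\lambda,\Lambda)$. There are $r,C>0$, depending only on $K,a,b,k,\lambda,\Lambda$, such that the following holds. For every $(z_0,t_0)\in X'$, the indifference surface through $(z_0,t_0)$ is, over the ball $|z-z_0|\le r$, the graph $t=f(z)$ of a $C^k$ function whose derivatives of orders $1,\dots,k$ are bounded by $C$.*

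The proof is in Appendix B. The idea is as follows. Reliability makes (1) vanish when $x\sim y$. Letting $y$ approach $x$ shows that the slope of the surface at $x$ is the median budget slope at $x$. Now fix several other bundles $y_j$ on the surface. Each one determines a quantile of the budget slope at $x$, through a formula that is smooth in $x$. The quantile function is smooth, so the median can be extrapolated from these quantiles. The surface therefore nearly solves a smooth differential equation.

Theorem 2 concerns each surface separately. In the examples (2), the second derivative of $\beta$ is not uniformly bounded. This roughness across utility levels is the source of the exponent $1/3$.

### 4.2 The Estimator

We fit small polynomial pieces of indifference surfaces and follow them to the diagonal. For $k\ge2$, set
$$\alpha=\frac{k-1}{3(k-1)+d},\qquad \varepsilon=\Big(\frac{\log N}{N}\Big)^{\alpha},\qquad\delta=\varepsilon^{1/(k-1)} .$$
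Let $\Gamma$ be the grid of points $(z,t)$ with coordinates in $N^{-1}\mathbb Z$. Let $M$ be an integer depending only on $K$ and $k$, specified in Appendix C.

**Algorithm 1.**

1. For each *anchor* $(z_0,t_0)\in\Gamma\cap X'$, split $S=z_0+[-\delta,\delta]^d$ into $M^d$ equal subcubes. A *candidate* is a polynomial $g$ in $z-z_0$ of degree less than $k$, with constant term $t_0$ and other coefficients in $N^{-1}\mathbb Z\cap[-N,N]$, whose *slab* $\{(z,t):z\in S,\ |t-g(z)|\le\varepsilon\}$ lies in $X^+$. For a subcube $S'$ and $j\le d$, let
$$W(g,S',j)=\frac1N\sum_{i=1}^N\mathbf 1\{z^i\in S',\ |t^i-g(z^i)|\le\varepsilon\}\Big(\mathbf 1\{\pi^i\cdot e_j\le\partial_jg(z^i)\}-\tfrac12\Big).$$
Select a candidate that minimizes $\max_{S',j}|W(g,S',j)|$, breaking ties by a fixed rule.
2. Let $J=\lceil K/\delta\rceil$. Given $x=(z,t)\in X$, let $z_j$ be $(1-j/J)z$ rounded to the grid, for $j=0,\dots,J$, and let $t_0$ be $t$ rounded to the grid. To obtain $t_{j+1}$, evaluate at $z_{j+1}$ the polynomial selected at the anchor $(z_j,t_j)$, and round. Set $\tilde u(x)=t_J$. If some step is undefined, set $\tilde u(x)=0$.
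3. Report $\hat u\in\mathcal P$ such that $\|\hat u-\tilde u\|$ is within $1/N$ of its infimum over $\mathcal P$.

**Theorem 3.** *For every $k\ge2$, $\lambda$, and $\Lambda$ there is $C$ such that, for all $N\ge2$, the estimator of Algorithm 1 satisfies*
$$\sup_{(u,\mu)\in\mathcal M_{2k}(\lambda,\Lambda)}\mathbb E\,\|\hat u-u\|\le C\Big(\frac{\log N}{N}\Big)^{\frac{k-1}{3(k-1)+K-1}} .$$

The proof is in Appendix C. Since the exponent tends to $1/3$ as $k\to\infty$, Theorems 1 and 3 give our main conclusion.

**Corollary 1.** *Fix $\lambda\le\lambda_0$ and numbers $\Lambda_n\ge\Lambda_0(n)$, and let $\mathcal M_\infty=\bigcap_n\mathcal M_n(\lambda,\Lambda_n)$. For every fixed $K\ge2$,*
$$R_N(\mathcal M_\infty)=N^{-1/3+o(1)} .$$

### 4.3 The Role of Distant Comparisons

Call a consumer *locally reliable* if, at every $x\in X'$ and in every direction $\omega$, the slope of the indifference surface equals the conditional median of $\pi\cdot\omega$. Every consumer in $\mathcal M_n(\lambda,\Lambda)$ is locally reliable (Lemma 5). Let $\mathcal L_n(\lambda,\Lambda)$ be the set of locally reliable consumers who satisfy Assumption 2.

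**Proposition 1.** *There is $c>0$ such that $R_N(\mathcal L_n(\lambda,\Lambda))\ge cN^{-2/(K+2)}$ for all $N$, all $n$, all $\lambda\le\lambda_0$, and all $\Lambda\ge\Lambda_0(n)$.*

The proof is in Appendix D. For $K\ge5$ this rate is slower than $N^{-1/3}$. Corollary 1 therefore depends on what reliability says about bundles that are not infinitesimally close.

# 5 The Minimum Mistakes Estimator

The number of *mistakes* of $v\in\mathcal C$ is the number of pairs $(i,j)$ with $x^i\succ^D x^j$ and $v(x^j)\ge v(x^i)$. Theorem 2 of Ugarte (2023) concerns minimizers of this number over $\mathcal P$. The feedback arc set computation in that paper minimizes it over $\mathcal C$. Our result covers both.

**Theorem 4.** *There are $c>0$ and a consumer who belongs to $\mathcal M_n(\lambda,\Lambda)$ for all $n$, all $\lambda\le\lambda_0$, and all $\Lambda\ge\Lambda_0(n)$, for whom the following holds with probability tending to one. Every minimizer $\hat u$ of the number of mistakes over $\mathcal P$, and every minimizer over $\mathcal C$, satisfies*
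$$\|\hat u-u\|\ge cN^{-1/K}.$$

The proof is in Appendix E. Consider a nearly optimal choice. Its budget is almost tangent to its indifference surface, so it is revealed preferred to few bundles of similar utility. Many poor choices of similar utility are revealed preferred to it. Lowering its rank therefore removes mistakes, and the gaps of size $N^{-1/K}$ between observed bundles leave room to do so.

For $K\ge4$, the exponent in Theorem 3 exceeds $1/K$ as soon as $k\ge5$. On those classes Algorithm 1 is polynomially faster than the MM estimator in the worst case.

# 6 Concluding Remarks

With linear budgets, reliability does more than identify a preference. Together with regular data it makes indifference surfaces smooth, and the number of observations needed for error $\varepsilon$ is $\varepsilon^{-3+o(1)}$ for any fixed number of goods. The constants do depend on the number of goods.

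We leave three questions open. We determine the exponent under infinite smoothness, but not the factor $N^{o(1)}$ or the exact rate for finite $n$. Theorem 4 does not decide whether the MM estimator attains the optimal exponent with two or three goods. Finally, we treat the whole distribution $\mu$ as unknown, and the two consumers in Theorem 1 need not face the same distribution of budgets. The lower bound does not cover a design that is fixed and known exactly.

# A Proof of Theorem 1

In all appendices, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K,a,b$, except in Appendices B and C, where they may also depend on $k,\lambda,\Lambda$.

Let $\rho=1/(2K)$. Fix a smooth radial function $\psi$ on $Z$ that is positive on the open ball of radius $\rho$, vanishes elsewhere, and has $\int\psi^2=1$. Let $\xi$ have density $\psi^2$. The distribution function $H$ of $\xi\cdot\omega$ is the same for all unit vectors $\omega$. It is smooth, it satisfies $H(-\theta)=1-H(\theta)$, and $H'>0$ on $(-\rho,\rho)$.

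Choices will have the density
$$\nu(x)=(1-\gamma)\mathbf 1\{x\in X\}+\gamma e^{-x\cdot\mathbf 1},\qquad x\in\mathbb R^K_+,$$
where $\gamma\in(0,1/2]$ is a constant fixed in Appendix E. Thus $0<\nu\le1$, and $\nu\ge1/2$ on $X$.

Put $a'=(a+1/K)/2$ and $b'=(b+1/K)/2$. Call $\beta$ *admissible* if it is smooth, supported in $[2,3]$, and has $|\beta'|\le\eta$. Then also $|\beta|\le\eta$. We fix $\eta>0$ small enough, depending on $K,a,b$, for the next two lemmas to hold.

**Lemma 1.** *Let $\beta$ be admissible. For each $x=(z,t)\in\mathbb R^K_+\setminus\{0\}$, equation (2) has a unique solution $u=u_\beta(x)$ in $[t/2,2t]$. With $u_\beta(0)=0$, this function belongs to $\mathcal P$, and away from the origin its marginal utilities lie in $[a',b']$. The slope field*
$$m_\beta(x)=\nabla f_u(z)=\eta z/u+\beta(u)e_1,\qquad u=u_\beta(x),$$
*satisfies $|m_\beta|\le\rho/4$ and is Lipschitz on $X^+$, uniformly in $\beta$.*

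*Proof.* In the orthant, $|z|\le|x|\le Kt$. For $u\in[t/2,2t]$ we thus have $|z|\le2Ku$ and $f_u(z)=u+O(\eta)t$. Since $\beta'(u)=0$ for $u>3$,
$$\partial_uf_u(z)=1-\frac{\eta|z|^2}{2u^2}+\beta'(u)\,z\cdot e_1=1+O(\eta).$$
This gives existence, uniqueness, and smoothness away from the origin. Also $m_\beta=O(\eta)$. Implicit differentiation gives $\partial_tu_\beta=1+O(\eta)$ and $\nabla_zu_\beta=O(\eta)$, so every marginal utility is $1/K+O(\eta)$. On the diagonal, $u_\beta=t$. The derivative of $m_\beta$ involves only $\beta'$ and $\nabla u_\beta$, and is uniformly bounded on $X^+$. □

Define $\mu_\beta$ by drawing $x$ from $\nu$ and setting $\pi=m_\beta(x)+\xi$, with $\xi$ independent of $x$. Since $|\pi|\le5\rho/4<1/K$, prices are positive.

**Lemma 2.** *There are $\lambda_0$ and $\Lambda_0(n)$ such that $(u_\beta,\mu_\beta)\in\mathcal M_n(\lambda_0,\Lambda_0(n))$ for all $n$ and all admissible $\beta$.*

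*Proof.* Write $m=m_\beta$. We have $A_\omega(x,\theta)=H(\theta-m(x)\cdot\omega)-\frac12$, so Assumption 2 follows from Lemma 1 and the properties of $H$.

For Assumption 1, take nonzero bundles $x=(z,t)$ and $y=(z',t')$ with utilities $u>u'$. It suffices to show that the left side of (1) is positive. If $z=z'$ then $t>t'$, and it equals one. Otherwise define
$$T=\tfrac12\big(m(x)+m(y)\big)\cdot(z'-z)-(t'-t).$$
Substituting $t=f_u(z)$ and $t'=f_{u'}(z')$ gives
$$T=(u-u')\Big(1-\frac{\eta\,z\cdot z'}{2uu'}\Big)+\big(\beta(u)-\beta(u')\big)\frac{(z+z')\cdot e_1}{2}.$$
Here $|z\cdot z'|\le4K^2uu'$ and $|z+z'|/2\le K(u+u')$. The last term vanishes unless $u'\le3$. In that case we bound its absolute value as follows.

- If $u\le6$, it is at most $9K\eta(u-u')$, because $|\beta'|\le\eta$.
- If $u>6$, it is at most $K\eta(u+u')\le3K\eta(u-u')$, because $\beta(u)=0$ and $|\beta(u')|\le\eta$.

Hence $T>0$ for small $\eta$.

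With $\omega$ and $\theta$ as in (1), put $\theta_1=m(x)\cdot\omega-\theta$ and $\theta_2=\theta-m(y)\cdot\omega$. Expression (1) equals $H(\theta_1)-H(\theta_2)$. We have $\theta_1-\theta_2=2T/|z'-z|>0$ and $|\theta_1+\theta_2|/2\le\rho/4$. So the interval $[\theta_2,\theta_1]$ has positive length and its midpoint lies in $(-\rho,\rho)$. Therefore $H(\theta_1)>H(\theta_2)$. □

These consumers also satisfy Assumption 5 of Ugarte (2023), because choices have a density and indifference surfaces are Lebesgue null.

**Lemma 3.** *Consider two consumers with utilities $u_0,u_1$, for whom $x\sim\nu$ and $\pi=m_0(x)+\xi$ or $\pi=m_1(x)+\xi$, respectively. There is $c>0$ such that, if $\int|m_1-m_0|^2\,dx\le c/N$, then every estimator has error at least $\|u_1-u_0\|/2$ with probability at least $1/4$ for one of the two.*

*Proof.* The squared Hellinger distance between the laws of one observation is
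$$h^2=\int\nu(x)\int\big(\psi(\pi-m_1(x))-\psi(\pi-m_0(x))\big)^2d\pi\,dx\le\|\nabla\psi\|_{L^2}^2\int|m_1-m_0|^2dx .$$
The total variation distance between the laws of the samples is at most $\sqrt{Nh^2}$, which is at most $1/2$ for small $c$. The events $\|\hat u-u_j\|<\|u_1-u_0\|/2$, for $j=0,1$, are disjoint. Their probabilities under the respective consumers therefore sum to at most $3/2$. □

*Proof of Theorem 1.* Fix a smooth $\chi$ supported in $[-1,1]$, with $\chi(0)=1/2$ and $|\chi'|\le1$. For $\varepsilon\le1/2$, the function
$$\beta(u)=\eta\varepsilon\,\chi\big((u-5/2)/\varepsilon\big)$$
is admissible. Let $u_0,m_0$ correspond to the zero function, and $u_1,m_1$ to this $\beta$.

Let $G=\{x:|u_0(x)-5/2|<\varepsilon\}$. By the uniqueness in Lemma 1, $u_1=u_0$ and $m_1=m_0$ outside $G$, and $|u_1-5/2|<\varepsilon$ on $G$. Hence $|m_1-m_0|\le C\varepsilon$ on $G$. On $G$ we have $|z|\le6K$, and for each $z$ the coordinate $t$ lies in an interval of length $C\varepsilon$. Therefore
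$$\int|m_1-m_0|^2dx\le C\varepsilon^3 .$$

Let $x^*\in X$ be the bundle with $z=e_1/4$ and $u_1(x^*)=5/2$. It lies $\eta\varepsilon/8$ above the surface $u_0=5/2$ in the coordinate $t$. Since $\partial_tu_0\ge1$, we get $\|u_1-u_0\|\ge\eta\varepsilon/8$. Take $\varepsilon=cN^{-1/3}$ with $c$ small, and apply Lemmas 2 and 3. □

# B Proof of Theorem 2

Let $(u,\mu)\in\mathcal M_n(\lambda,\Lambda)$.

**Lemma 4.** *If $x\ne y$ lie in the interior of $X^+$ and $u(x)=u(y)$, then $A_\omega(x,\theta)+A_\omega(y,\theta)=0$, with $\omega$ and $\theta$ as in (1).*

*Proof.* By monotonicity, $x$ and $y$ have different $z$-coordinates. Let $\Delta(x,y)$ denote (1). Since $|\pi|\le1$, Assumption 2 gives $|A_\omega-A_{\omega'}|\le\Lambda|\omega-\omega'|$. So $\Delta$ is continuous near $(x,y)$. The laws of $\pi\cdot\omega$ have no atoms, so $\Delta(y,x)=-\Delta(x,y)$.

For small $s>0$, every bundle near $x+s\mathbf 1$ is strictly preferred to every bundle near $y$. By Assumption 1, the average of $\Delta$ over such neighborhoods is positive. Shrinking the neighborhoods and letting $s\to0$ gives $\Delta(x,y)\ge0$. By symmetry, $\Delta(y,x)\ge0$. □

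Let $m_\omega(x)$ be the unique zero of $A_\omega(x,\cdot)$. By the mean value theorem,
$$|A_\omega(x,\theta)|\le\tfrac14\ \Longrightarrow\ A_\omega(x,\theta)=\ell\,\big(\theta-m_\omega(x)\big)\ \text{ for some }\ell\in[\lambda,\Lambda].\tag{3}$$
Together with condition 1 of Assumption 2, this shows that $m_\omega$ is $(\Lambda/\lambda)$-Lipschitz on $X^+$.

Fix $(z_0,t_0)\in X'$. The utility is Lipschitz and increases in $t$ at rate at least $Ka$. Hence, for a constant $r_0>0$, the indifference surface through this point is, over $|z-z_0|\le r_0$, the graph of a $C$-Lipschitz function $f$. We choose $r_0$ so that this graph lies in the interior of $X^+$.

Take $|z_1-z_0|\le r_0/2$ and a unit vector $\omega$. Put
$$g(s)=f(z_1+s\omega),\qquad A(s,\theta)=A_\omega\big((z_1+s\omega,g(s)),\theta\big),\qquad\theta(s,s')=\frac{g(s')-g(s)}{s'-s}.$$
By Lemma 4 and condition 1, there is a constant $h_0\in(0,r_0/2]$ such that, for distinct $s,s'\in[-h_0,h_0]$,
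$$A\big(s,\theta(s,s')\big)=-A\big(s',\theta(s,s')\big),\qquad\big|A\big(s,\theta(s,s')\big)\big|\le C|s-s'|\le\tfrac14 .\tag{4}$$

**Lemma 5.** *The function $g$ is differentiable, and $g'(s)=m_\omega(z_1+s\omega,g(s))$. In particular, $g'$ is $C$-Lipschitz.*

*Proof.* By (3) and (4), $\theta(s,s')$ is within $C|s-s'|$ of that median. □

**Lemma 6.** *For all $\delta$ below a constant, $g$ is within $C\delta^{1+n/2}$ of a polynomial of degree less than $n$ on $[0,\delta]$.*

*Proof.* **Step 1: chord slopes.** Let $D(s)=\theta(0,s)-g'(0)$ for $0<s\le h_0$, and let $\kappa=\Lambda/\lambda$. Differentiation gives $sD'(s)=g'(s)-\theta(0,s)$. Applying (3) to both sides of the equality in (4), we obtain
$$sD'(s)=R(s)D(s),\qquad R(s)\in[1/\kappa,\kappa].$$
By Gronwall's inequality, $D$ vanishes either everywhere or nowhere. In the first case $g$ is affine on $[0,h_0]$ and we are done. In the second,
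$$(s'/s)^{1/\kappa}\le D(s')/D(s)\le(s'/s)^{\kappa}\qquad\text{for }0<s\le s'\le h_0.\tag{5}$$

**Step 2: rescaling.** Let $h=\sqrt\delta$ and $w=D(h)$. For small $\delta$ we have $nh\le h_0$ and $0<|w|\le Ch\le1$. For $\sigma\in[0,n]$, define
$$\varphi(\sigma)=\frac{g(h\sigma)-g(0)-g'(0)h\sigma}{hw},\qquad B(\sigma,\vartheta)=\frac{A\big(h\sigma,\ g'(0)+w\vartheta\big)}{w}.$$
Then $\varphi(\sigma)=\sigma D(h\sigma)/D(h)$ for $\sigma>0$. By (5), $0\le\varphi(\sigma)\le\sigma$ on $[0,1]$. Also by (5), the numbers $\varphi(j)/j$, for $j=1,\dots,n$, lie in $[1,n^\kappa]$ and are at least $c$ apart.

For $|\sigma|,|v|\le1/2$ and $j=1,\dots,n$, put
$$\vartheta_j(\sigma,v)=\frac{\varphi(j)-v}{j-\sigma},\qquad\tau_j(\sigma,v)=-B\big(j,\vartheta_j(\sigma,v)\big).$$
Since $|w|\le1$, the derivatives of these functions of orders $1,\dots,n$ are bounded by $C$. This uses only the smoothness of $A$ in $\theta$, because the first argument of $B$ is fixed at $j$.

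We have $\theta(h\sigma,hj)=g'(0)+w\,\vartheta_j(\sigma,\varphi(\sigma))$. So (4) says that, for $\sigma\in[0,1/2]$,
$$B(\sigma,\vartheta_j)=\tau_j\quad\text{and}\quad|w\tau_j|\le\tfrac14\qquad\text{at the point }(\sigma,\varphi(\sigma)).\tag{6}$$
In particular, $\tau_j(0,0)=B(0,\varphi(j)/j)$. Now $B(0,0)=0$, and $\partial_\vartheta B(0,\cdot)\in[\lambda,\Lambda]$ between zero and these arguments. Hence the numbers $\tau_j(0,0)$ are bounded by $C$ and are at least $c$ apart.

The same bounds hold, with other constants, on a square $\Omega=[-\sigma_0,\sigma_0]^2$, where $\sigma_0\le1/2$ is a positive constant. Therefore
$$\Phi(\sigma,v)=\sum_{j=1}^n\vartheta_j\prod_{i\ne j}\frac{\tau_i}{\tau_i-\tau_j}$$
and its derivatives up to order $n$ are bounded by $C$ on $\Omega$. The number $\Phi$ is the value at zero of the polynomial that interpolates the points $(\tau_j,\vartheta_j)$.

**Step 3: extrapolating the median.** Fix $\sigma\in[0,\sigma_0]$, so that $(\sigma,\varphi(\sigma))\in\Omega$. Let $q$ be the inverse of $A(h\sigma,\cdot)$ on $[-1/4,1/4]$. By Assumption 2, $|q^{(n)}|\le C$. The function
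$$\Theta(\tau)=\frac{q(w\tau)-g'(0)}{w}$$
thus has $|\Theta^{(n)}|\le C|w|^{n-1}$. By (6), $\Theta(\tau_j)=\vartheta_j$ at the point $(\sigma,\varphi(\sigma))$. By Lemma 5, $\Theta(0)=\varphi'(\sigma)$. The Lagrange remainder formula gives
$$\big|\varphi'(\sigma)-\Phi(\sigma,\varphi(\sigma))\big|\le Ch^{n-1}.\tag{7}$$

**Step 4: conclusion.** Let $Y$ solve $Y'=\Phi(\sigma,Y)$ with $Y(0)=0$. On an interval $[0,\sigma_1]$ of constant length, the graph of $Y$ stays in $\Omega$, and the derivatives of $Y$ up to order $n$ are bounded by $C$. By (7) and Gronwall's inequality, $|\varphi(\sigma)-Y(\sigma)|\le Ch^{n-1}\sigma$ on this interval.

For $h\le\sigma_1$, it follows that on $[0,h]$ the function $\varphi$ is within $Ch^n$ of the Taylor polynomial of $Y$ of degree $n-1$. The interval $\sigma\in[0,h]$ corresponds to $s\in[0,\delta]$. Undoing the rescaling multiplies the error by $h|w|\le Ch^2$, which gives $Ch^{n+2}=C\delta^{1+n/2}$. □

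*Proof of Theorem 2.* Take $n=2k$. Consider a small cube of side $\delta$, with edges parallel to the axes, inside the ball $|z-z_0|\le r_0/2$. Let $\Pi_j$ be polynomial interpolation in the $j$th coordinate at $n$ equally spaced nodes. Its operator norm for the supremum norm depends only on $n$, and it fixes polynomials of degree less than $n$ in that coordinate. Lemma 6 therefore gives $\sup|f-\Pi_jf|\le C\delta^{k+1}$ on the cube. Since
$$f-\Pi_1\cdots\Pi_df=\sum_{j=1}^d\Pi_1\cdots\Pi_{j-1}(f-\Pi_jf),$$
$f$ is within $C\delta^{k+1}$ of a polynomial $P$ of total degree at most $dn$ on the cube.

Let $\zeta$ be a smooth function supported in $[-1/2,1/2]^d$, with integral one and vanishing moments of orders $1,\dots,dn$. Put $\zeta_\delta=\delta^{-d}\zeta(\cdot/\delta)$. Convolution with $\zeta_\delta$ fixes every such polynomial. Take $|z-z_0|\le r_0/4$ and use the cube centered at $z$. For any partial derivative $\partial$ of order $l\le k$,
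$$\big|\partial(f*\zeta_\delta-f*\zeta_{\delta/2})(z)\big|=\big|\big((f-P)*\partial(\zeta_\delta-\zeta_{\delta/2})\big)(z)\big|\le C\delta^{k+1-l}.$$
Sum these bounds over $\delta=2^{-i}\delta_0$, $i\ge0$, for a small constant $\delta_0$. The functions $f*\zeta_{2^{-i}\delta_0}$ converge in $C^k$, with norms at most $C$. Their limit is $f$. □

# C Proof of Theorem 3

All errors are at most one, so we may assume that $N$ exceeds a constant. The parameters satisfy $\delta^{k-1}=\varepsilon$, $\delta^d\varepsilon^3=(\log N)/N$, and $1/N\le\delta\varepsilon$.

We first specify $M$. By equivalence of norms and scaling, a polynomial $P$ of degree less than $k$ satisfies $\sup_S|\nabla P|\le C_{K,k}\,\delta^{-1}\sup_S|P|$. Choose $M$ so large that every such $P$ varies by at most $\frac12\sup_S|P|$ on each subcube. Then, if we pick one point in each subcube,
$$\sup_S|P|\le2\max\{|P(z')|:z'\text{ a picked point}\}.\tag{8}$$

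**Lemma 7.** *With probability at least $1-1/N$, the following holds at every anchor. A candidate exists, and the selected one, $\hat g$, satisfies $\sup_S|\hat g-f|\le C\delta\varepsilon$, where $f$ describes the indifference surface through the anchor.*

*Proof.* Let $E(g,S')$ be the part of the slab of $g$ above $S'$. The probability that a choice falls in it is between $c\delta^d\varepsilon$ and $C\delta^d\varepsilon$. Writing $\mu_X$ for the law of choices,
$$\mathbb E\,W(g,S',j)=\int_{E(g,S')}A_{e_j}\big(x,\partial_jg(z)\big)\,d\mu_X(x).$$
There are at most $N^C$ statistics $W$ over all anchors. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ all of them satisfy
$$|W-\mathbb EW|\le C\left(\sqrt{\frac{\delta^d\varepsilon\log N}{N}}+\frac{\log N}{N}\right)\le C\delta^d\varepsilon^2 .\tag{9}$$
Assume (9) and fix an anchor.

Let $g^*$ be the Taylor polynomial of $f$ at $z_0$ of degree $k-1$, with its coefficients rounded to $N^{-1}\mathbb Z$. Its constant term is $t_0$. By Theorem 2,
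$$|g^*-f|\le C\delta\varepsilon\quad\text{and}\quad|\nabla g^*-\nabla f|\le C\varepsilon\qquad\text{on }S.\tag{10}$$
Thus $g^*$ is a candidate. By Lemma 5 and the Lipschitz continuity of the medians,
$$|m_{e_j}(z,t)-\partial_jf(z)|\le C|t-f(z)|\qquad\text{for }z\in S,\ (z,t)\in X^+.\tag{11}$$
By (10) and (11), $|A_{e_j}(x,\partial_jg^*(z))|\le C\varepsilon$ on the slab of $g^*$. Hence $|W(g^*,S',j)|\le C\delta^d\varepsilon^2$ for all $S'$ and $j$. The definition of $\hat g$ and (9) now give
$$|\mathbb E\,W(g,S',j)|\le C\delta^d\varepsilon^2\qquad\text{at }g=\hat g,\text{ for all }S'\text{ and }j .$$

The function $A_{e_j}(x,\partial_j\hat g(z))$ is continuous on the connected set $E(\hat g,S')$, and its $\mu_X$-average there has absolute value at most $C\varepsilon$. So it has absolute value at most $C\varepsilon\le1/4$ at some point $(z',t')$ of that set. By (3),
$$|\partial_j\hat g(z')-m_{e_j}(z',t')|\le C\varepsilon .$$

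Put $P=\hat g-g^*$. Since $|t'-f(z')|\le C\varepsilon+\sup_S|P|$, the last bound, (10), and (11) yield
$$|\partial_jP(z')|\le C\varepsilon+C\sup_S|P| .$$
There is such a point $z'$ in each subcube. Apply (8) to each $\partial_jP$. Because $P(z_0)=0$, we have $\sup_S|P|\le C\delta\sup_S|\nabla P|$, and so
$$\sup_S|\nabla P|\le C\varepsilon+C\delta\sup_S|\nabla P| .$$
For large $N$ the last term can be absorbed on the left. Thus $\sup_S|P|\le C\delta\varepsilon$, and (10) completes the proof. □

*Proof of Theorem 3.* Assume the event of Lemma 7 and fix $x=(z,t)\in X$.

We first show that the true path stays in $X$. For $r\in[0,1]$, the bundles $rx+(1-r)(\min_\ell x_\ell)\mathbf 1$ and $rx+(1-r)(\max_\ell x_\ell)\mathbf 1$ lie in $X$ and have $z$-coordinate $rz$. The first is below $x$ and the second is above it. So some bundle between them is indifferent to $x$. Let $y_j\in X$ be this bundle for $r=1-j/J$.

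Let $x_j=(z_j,t_j)$ be the points of Algorithm 1. Suppose $x_0,\dots,x_j\in X'$. Each step moves $z$ by at most $\delta$ in every coordinate. By Lemma 7, each step changes utility by at most $C(\delta\varepsilon+1/N)\le C\delta\varepsilon$. Hence
$$|u(x_{j+1})-u(x)|\le C(J+1)\delta\varepsilon\le C\varepsilon .$$
The $z$-coordinates of $x_{j+1}$ and $y_{j+1}$ differ by at most $C/N$, and $u$ increases in $t$ at rate at least $Ka$. So $|x_{j+1}-y_{j+1}|\le C\varepsilon$, which gives $x_{j+1}\in X'$. By induction, all steps are defined.

Finally, $z_J=0$, so $u(x_J)=t_J=\tilde u(x)$. Thus $\|\tilde u-u\|\le C\varepsilon$, and $\|\hat u-u\|\le2C\varepsilon+1/N$. The complementary event contributes at most $1/N$ to the risk. □

# D Proof of Proposition 1

*Proof of Proposition 1.* Take $u_0$, $m_0$, and $\chi$ from Appendix A. Fix $x^*$ in the interior of $X$ and off the diagonal. For small $w>0$, let
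$$u_1(x)=u_0(x)+w^2\chi\big(|x-x^*|^2/w^2\big).$$
The perturbation is supported in a ball of radius $w$. Its gradient is $O(w)$ and its Hessian is $O(1)$. So $u_1\in\mathcal P$, and the slope field $m_1=-\nabla_zu_1/\partial_tu_1$ is Lipschitz on $X^+$ uniformly in $w$. Also $|m_1|\le\rho/2$.

With $x\sim\nu$ and $\pi=m_j(x)+\xi$, for $j=0,1$, both consumers are locally reliable and satisfy Assumption 2. We have
$$\int|m_1-m_0|^2dx\le Cw^{K+2},\qquad\|u_1-u_0\|\ge w^2/2 .$$
Apply Lemma 3 with $w=cN^{-1/(K+2)}$. □

# E Proof of Theorem 4

We use the consumer of Appendix A with $\beta=0$. Write $u$ for her utility, $m$ for her slope field, $u^i=u(x^i)$, and $\xi^i=\pi^i-m(x^i)$. Fix a closed ball $V$ in the interior of $X$ and disjoint from the diagonal. Let
$$c_*=\min\{a'-a,\ b-b'\},\qquad L=4/c_*,\qquad s=c_1N^{-1/K}.$$
The constants $\tau$ and $c_1$ are chosen below. Call an observation $i$ *eligible* if $x^i\in V$, $|\xi^i|\le\tau$, and no other choice is within distance $Ls$ of $x^i$.

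**Lemma 8.** *There are positive constants $c_0,\tau,c_2,c_1,C_1$, independent of $\gamma\in(0,1/2]$, such that the following hold with probability tending to one.*

1. *For every eligible $i$, at least $c_0sN$ choices $x^j\in X$ satisfy $u^i-3s/4<u^j<u^i-s/4$ and $x^j\succ^Dx^i$.*
2. *For every eligible $i$, at most $c_0sN/3$ choices $x^j\in X$ satisfy $|u^j-u^i|\le2s$ and $x^i\succ^Dx^j$.*
3. *There are at least $c_2N$ eligible observations.*
4. *At most $2\gamma N$ choices lie outside $X$. Every interval of length $2s$ contains $u^i$ for at most $C_1sN$ choices $x^i\in X$.*

*Proof.* For parts 1 and 2 we condition on observation $i$, assuming only that $x^i\in V$ and $|\xi^i|\le\tau$. We bound the probability that another observation, with choice $y=(z,t)$, has the stated property. Since $sN\ge c_1\sqrt N$, Chernoff's bound and a union bound over $i$ then give the counts.

*Part 1.* Fix a small constant $r$. Consider the bundles $y$ with $r/2\le|z-z^i|\le r$ and $u^i-3s/4<u(y)<u^i-s/4$. They lie in $X$ and have probability at least $cs$. Since $|m|\le\rho/4$, they satisfy
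$$t^i-t\le\tfrac\rho4|z^i-z|+Cs<\tfrac\rho2|z^i-z|$$
for large $N$. So $y\succ^Dx^i$ whenever the error at $y$ has component greater than $3\rho/4$ in the direction of $z^i-z$. This event has probability $1-H(3\rho/4)>0$. We obtain $c_0$, which does not depend on $\tau$ or $c_1$.

*Part 2.* If $y\in X$ and $|u(y)-u^i|\le2s$, then (2) and $u^i\le3$ give
$$t-t^i\ge m(x^i)\cdot(z-z^i)+\tfrac\eta6|z-z^i|^2-Cs .$$
If also $x^i\succ^Dy$, then $\frac\eta6|z-z^i|^2<\tau|z-z^i|+Cs$. For large $N$ this forces $|z-z^i|\le12\tau/\eta$. Such bundles have probability at most $C\tau^ds$. Choose $\tau$ so that this is at most $c_0s/6$.

*Part 3.* Choose $c_2$ so that $\Pr(x\in V,\ |\xi|\le\tau)\ge3c_2$ for every $\gamma\le1/2$. With probability tending to one, at least $2c_2N$ observations have these two properties. Since $\nu\le1$, the number of ordered pairs of choices at distance at most $Ls$ has mean at most $C(Lc_1)^KN$ and variance $O(N)$. Choose $c_1$ so that the mean is at most $c_2N/2$, and apply Chebyshev's inequality.

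*Part 4.* The first claim follows from the law of large numbers. For the second, apply Chernoff's bound to each interval in a partition of $[2,3]$ into intervals of length at most $s$. □

*Proof of Theorem 4.* Fix $\gamma\in(0,1/2]$ with $2\gamma C_1/c_2\le c_0/3$. Assume the event of Lemma 8, with $N$ large. Let $v$ belong to $\mathcal P$ or to $\mathcal C$, with $\|v-u\|\le s/8$. We construct $v'$ in the same class with fewer mistakes. This proves the theorem with $c=c_1/8$.

**Choosing an observation.** Write $v^j=v(x^j)$. Consider a choice $x^j\notin X$. If $i$ is eligible and $v^j\in[v^i-s,v^i)$, then $u^i$ lies in an interval of length $5s/4$ determined by $v^j$. By part 4, there are at most $2\gamma N\cdot C_1sN$ such pairs $(i,j)$. By part 3, some eligible $i$ belongs to at most $c_0sN/3$ of them. Fix this $i$.

**Lowering its utility.** Define
$$g(x)=v^i-s+\sum_{\ell=1}^K\max\big\{a(x_\ell-x^i_\ell),\ b(x_\ell-x^i_\ell)\big\}.$$
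Adding any one good raises $g$ at a rate between $a$ and $b$. The marginal utilities of $u$ lie in $[a',b']$, so the sum above is at least $u(x)-u(x^i)+c_*|x-x^i|$. Hence, on $X$,
$$g(x)-v(x)\ge c_*|x-x^i|-\tfrac54s,$$
which is positive when $|x-x^i|\ge Ls/2$.

The ball of radius $Ls$ around $x^i$ lies in $X$ and misses the diagonal. Let $v'=\min\{v,g\}$ on this ball and $v'=v$ elsewhere. The two definitions agree near the boundary of the ball. Continuity, strict monotonicity, and the bounds that define $\mathcal P$ are local properties and are preserved by minima. Also $v'=v$ on the diagonal. So $v'$ belongs to the same class as $v$. Moreover, $v'(x^i)=v^i-s$, and $v'=v$ at every other choice because $i$ is eligible.

**Counting mistakes.** A new mistake is a pair $(i,j)$ with $x^i\succ^Dx^j$ and $v^j\in[v^i-s,v^i)$. By part 2, at most $c_0sN/3$ of these have $x^j\in X$. By the choice of $i$, at most $c_0sN/3$ have $x^j\notin X$.

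Every $j$ counted in part 1 has $x^j\succ^Dx^i$ and $v^j\in(v^i-s,v^i)$. The pair $(j,i)$ is then a mistake for $v$ and not for $v'$. So at least $c_0sN$ mistakes disappear and at most $2c_0sN/3$ appear. Therefore $v$ is not a minimizer. □
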